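# Mirror Langevin Monte Carlo: Divergence Under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that discretizing the geometry of mirror Langevin dynamics can create a bias that no small stepsize removes. In every dimension d ≥ 3 we construct a strongly convex, self-concordant potential that serves as its own mirror map and satisfies a Mirror Log-Sobolev inequality. Its Euler–Maruyama discretization escapes to infinity almost surely for every constant stepsize h ≤ 1/2, and its KL error at any fixed positive time tends to infinity as h → 0. The forward and backward splitting schemes fail in the same way if their diffusion step is computed by finitely many Euler steps. With an exact diffusion step they have vanishing bias on this target, in the weak topology. A second, one-dimensional example has globally Lipschitz coefficients and a Mirror Poincaré inequality, yet its Euler chain has no invariant probability at any stepsize.

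## 1 Introduction

A Log-Sobolev inequality (LSI) and a Lipschitz gradient suffice to make the bias of the Euclidean Langevin algorithm vanish with the stepsize. Jiang [12] asked how much of this survives in a Hessian geometry. The bounds there have vanishing bias for two splitting schemes that simulate the noise exactly. For the Euler–Maruyama scheme, they need a different smoothness assumption, comparing gradients across metrics, and still contain a term independent of the stepsize. Jiang suggested that both features might be the unavoidable cost of discretizing the mirror map, and left a lower bound open. This paper proves one under the smoothness assumptions that [12] uses for the splitting schemes.

### 1.1 Mirror Langevin Dynamics and Its Discretizations

Let π = e^{−f} be the target and φ the mirror map. Write y = ∇φ(x) and H = ∇²φ(x), viewed as a function of either variable. The dynamics is

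$$dY_t=-\nabla f(X_t)\,dt+\sqrt{2H(Y_t)}\,dW_t. \tag{1}$$

Let Z solve $dZ_t=\sqrt{2H(Z_t)}\,dW_t$, and let $z_k$ be independent standard Gaussians. The three schemes of [12] are:

- **Euler–Maruyama (EM):** $y_{k+1}=y_k-h\nabla f(x_k)+\sqrt{2hH(y_k)}\,z_k$.
- **Forward:** $y_{k+1}=Z_h$, where $Z_0=y_k-h\nabla f(x_k)$.
- **Backward:** $y_{k+1}+h\nabla f(x_{k+1})=Z_h$, where $Z_0=y_k$.

The *m-step* forward and backward schemes replace $Z_h$ by m Euler steps of length h/m. The experiments in [12] use m = 10.

### 1.2 Results

The EM theorem of [12] assumes self-concordance, Mirror LSI and a relatively Lipschitz potential. These three conditions turn out to be incompatible (Proposition 1), so any example must relax one of them. We keep self-concordance and treat both remaining options.

- **Keeping Mirror LSI** (Theorem 1). For d ≥ 3, EM and all m-step schemes can diverge, even when f = φ is strongly convex with an arbitrarily small self-concordance constant.
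- **Keeping the Lipschitz condition** (Theorem 2). Under a Mirror Poincaré inequality, EM can lack an invariant probability for every stepsize, already when d = 1.

Proposition 4 locates the cause of the first failure. When f = φ is strongly convex and self-concordant, exact or truncated noise gives vanishing bias in the weak topology. EM has the same property under self-concordance, strong convexity of φ, Mirror LSI and the cross-metric smoothness assumption. That assumption therefore cannot be exchanged for the ones used for splitting.

## 2 Related Work

Zhang et al. [21] introduced EM for (1), obtained a nonvanishing bias bound, and conjectured that such a bias is necessary. Li et al. [13] showed that the bias vanishes if the coefficients of (1) are globally Lipschitz in y and the dynamics contracts. They asked for an analysis under ordinary self-concordance, and for one without contraction. The stochastic-gradient extension [20] retains their hypotheses. Theorem 1 shows that their Wasserstein bound cannot extend to ordinary self-concordance. Theorem 2 shows that a spectral gap cannot replace contraction.

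The forward scheme is due to Ahn and Chewi [1]. Their analysis, like the recent high-accuracy method [8], assumes exact simulation of Z. A Metropolis correction is studied in [18]. Continuous-time convergence under functional inequalities is proved in [9]. Lyapunov criteria for Mirror LSI appear in [6], and Proposition 2 follows the classical route through a defective LSI [2, 7].

Euler schemes with superlinear coefficients are known to be unstable [17, 14]; see [19] for a recent example in ensemble sampling. Weighing a rare event against doubly exponential growth, as we do in Theorem 1(b), is the idea of Hutzenthaler, Jentzen and Kloeden [11]. Our contribution is to produce such growth, and almost sure escape, when the drift is exactly −y and the noise comes from a self-concordant Hessian satisfying LSI. We obtain self-concordance from a log-Laplace transform, following Bubeck and Eldan [5].

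## 3 Notation and Assumptions

**Notation.** The mirror map is Legendre and C³ on an open convex domain, with H ≻ 0, and f is C² there. Set

$$\Phi=\phi^*,\qquad G=\nabla^2\Phi=H^{-1},\qquad F=f\circ\nabla\Phi,\qquad \Gamma(g)=\|\nabla_x g\|_G^2,$$

where $\|v\|_G^2=v^\top Gv$. The law of $x_k$ is $\rho_k$, and $\bar\rho_k=k^{-1}\sum_{i<k}\rho_i$. Positive constants c, C may change from line to line.

We number the assumptions as in [12], with ζ, β, γ, α > 0.

1. **Self-concordance:** $|\nabla^3\Phi(y)[v,v,v]|\le2\zeta\|v\|_{G(y)}^3$.
2. **Mirror LSI:** $\operatorname{Ent}_\pi(g^2)\le\frac2\beta\int\Gamma(g)\,d\pi$ for locally Lipschitz g.
3. **Relative Lipschitzness:** $\Gamma(f)\le L^2$.
4. **Cross-metric smoothness:** $\|\nabla F(y')-\nabla F(y)\|_{H(y)}\le\gamma\|y'-y\|_{G(y)}$.
5. **Strong convexity:** $H\succeq\alpha I$.
6. **Smoothness for the forward scheme:** $\|\nabla f(x')-\nabla f(x)\|_{G(y)}\le\gamma\|y'-y\|_{G(y)}$.
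7. **Smoothness for the backward scheme:** $-\gamma H\preceq\nabla^2f\preceq\gamma H$, and $H^{-1}\nabla^2f$ is K-Lipschitz in x.

If f = φ up to a constant, Assumptions 6 and 7 hold with γ = 1 and K = 0.

We use standard consequences of Assumption 1 [16]. Its trilinear form holds, and φ is self-concordant with the same constant. If $t=\zeta\|x'-x\|_{H(x)}<1$, then x′ lies in the domain and

$$(1-t)^2H(x)\preceq H(x')\preceq(1-t)^{-2}H(x). \tag{2}$$

The same holds for G in the dual variable. The Hessian metric is complete, and ½ log det H is dζ-Lipschitz in it.

## 4 Divergence Analysis

### 4.1 Continuous Time Process: What Mirror LSI Requires

In a self-concordant geometry, Mirror LSI forces the gradient to grow. Let $B_x=\{x':\|x'-x\|_{H(x)}<1/(4\zeta)\}$.

**Proposition 1** (Gradient Growth). *Under Assumptions 1 and 2,*

$$\log\frac1{\pi(B_x)}\le C(d,\zeta,\beta)\Big(1+\sup_{B_x}\Gamma(f)\Big).$$

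*The left side tends to infinity as x leaves compact subsets of the domain. In particular, Assumptions 1, 2 and 3 never hold together.*

*Proof.* Take $g=\chi e^{f/2}$ with $\chi(x')=(1-4\zeta\|x'-x\|_{H(x)})_+$. Jensen's inequality and (2) give, respectively,

$$\operatorname{Ent}_\pi(g^2)\ge\log\frac1{\pi(B_x)}\int\chi^2dx',\qquad \int\Gamma(g)\,d\pi\le C|B_x|\Big(\zeta^2+\sup_{B_x}\Gamma(f)\Big).$$

Since $\int\chi^2dx'\ge c|B_x|$, the inequality follows.

If $x'\in B_x$, then $\|x-x'\|_{H(x')}\le1/(3\zeta)$. So the centers of the balls meeting a given compact set lie in another compact set. Hence $\pi(B_x)\to0$. □

For f = φ, the Brascamp–Lieb inequality [4] gives $\operatorname{Var}_\pi g\le\int\Gamma(g)\,d\pi$. The corresponding LSI can fail [3], but it holds if the gradient grows fast enough.

**Proposition 2** (Criterion for Mirror LSI). *Let φ be 1-self-concordant on $\mathbb R^d$, with H ⪰ I and*

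$$\phi+\log\det H\le C(1+\Gamma(\phi)).$$

*Then π ∝ e^{−φ} satisfies Assumption 2 for some β > 0.*

The proof is in Appendix A.

### 4.2 Discretized Process: Escape in Three Dimensions

We design Φ so that its sublevel sets resemble boxes. At every large level, one side length stays almost constant over a long range of levels; we call the corresponding faces a *wall*. A Gaussian step can cross this wall and raise the level enormously. The noise then grows large enough to cross the next wall, in another coordinate. With three coordinates taking turns, each side still grows fast enough overall for φ to be strongly convex.

For λ > 1, define

$$R_t=\exp(\lambda^t),\qquad A=\frac{\lambda^{11}-\lambda^{-1}}{1-\lambda^{-30}},\qquad s=\lambda^{11}-A.$$

As λ ↓ 1, we have A → 2/5 and s → 3/5. Fix λ with Aλ ≤ 0.45 and sλ^{−29} ≥ 0.57. Put $A_n=R_{10n}^A$ and $s_n=R_{10n}^s$, so that

$$s_nA_{n-3}=R_{10n-1},\qquad s_nA_n=R_{10n+11}. \tag{3}$$

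Let j(n) ∈ {1,2,3} be congruent to n modulo 3. With p = 11/10, define on ℝ³

$$J(y)=\sup_{n\ge1}A_n(|y_{j(n)}|-s_n)_+,\qquad \Psi(y)=\min_v\Big\{J(v)^p+\tfrac12|y-v|^2\Big\}.$$

Call the minimizer ŷ, and call r(y) = J(ŷ) the *level* of y. The sublevel sets of J are the boxes

$$\mathcal K_r=\prod_{j=1}^3[-w_j(r),w_j(r)],\qquad w_j(r)=\inf_{n:\,j(n)=j}\,(s_n+r/A_n).$$

Finally, set

$$\Phi(y)=\log\frac{\int e^{\langle x,y\rangle-\Psi^*(x)}dx}{\int e^{-\Psi^*(x)}dx},\qquad \phi=\Phi^*. \tag{4}$$

The next three statements are proved in Appendix B.

**Lemma 1** (Walls). *For sufficiently large n and r, with j = j(n) in (i) and (ii):*

1. *(i) $w_j(r)\le s_n(1+r/R_{10n+11})$, and $w_j(r)\ge s_n$ if $r\ge R_{10n-1}$.*
2. *(ii) $r/A_n\le w_j(r)\le2r/A_n$ if $R_{10n+11}\le r\le R_{10n+29}$.*
3. *(iii) If r(y) ≤ r, then $|y_i|\le(1+Cr^{-0.02})w_i(r)$ for every i.*

*Consequently, for each δ > 0 and all sufficiently large n,*

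$$r(y)\le R_{10n+10}\ \Longrightarrow\ |y_{j(n)}|<(1+\delta)s_n. \tag{5}$$

**Lemma 2** (The Mirror Map). *The function φ in (4) is even and real analytic on ℝ³, and satisfies the hypotheses of Proposition 2. Moreover $|\nabla\Phi(y)|\ge c|y|^{1/10}-C$, and*

$$\sqrt{H_{jj}(y)}\ge c\,\big(w_j(r(y))-|y_j|\big), \tag{6}$$

$$\sqrt{H_{jj}(y)}\le12\,w_j(r)\quad\text{if }y\in\mathcal K_r\text{ and }r\text{ is large}. \tag{7}$$

When f = φ, EM and the m-step schemes all reduce to a recursion with deterministic coefficients,

$$v_{i+1}=a_iv_i+b_iH(v_i)^{1/2}z_i,\qquad a_i\in[\tfrac12,1],\quad b_i\in(0,1]. \tag{8}$$

**Proposition 3** (Crossing Walls). *Consider (8) with the mirror map (4).*

*(a) Suppose the coefficients are periodic and some $a_i<1$. There is a summable sequence $\varepsilon_t$ such that, for every large integer t, the following holds. From any time and state with level in $[R_t,R_{t+1})$, the level reaches $[R_{t+1},\infty)$ before falling below $R_{t-1}$ with probability at least $1-\varepsilon_t$.*

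*(b) If N ≥ 1 and $b_0,\dots,b_{N-1}\ge b>0$, then*

$$\mathbb P(|v_N|\ge s_N)\ge\exp(-CNb^{-C}),$$

*where C depends only on an upper bound for $|v_0|$.*

**Theorem 1** (Divergence Under Mirror LSI). *For every d ≥ 3 and ζ ∈ (0,1], there is a real analytic φ on $\mathbb R^d$ such that π ∝ e^{−φ} satisfies Assumptions 1, 2, 5, 6 and 7, with α = γ = 1, K = 0 and some β > 0. Run EM (in which case set m = 1) or either m-step scheme from any point $x_0$.*

*(a) For every constant stepsize h ∈ (0,1/2], $|x_k|\to\infty$ almost surely. In particular $\|\rho_k-\pi\|_{\rm TV}\to1$.*

*(b) For deterministic stepsizes $h_1,h_2,\ldots\in(0,1/2]$ and k ≥ 1, put N = mk and $\tau=\min_{i\le k}h_i/m$. Then*

$$\min\{\mathrm{KL}(\rho_k\|\pi),\,W_1(\rho_k,\pi)\}\ \ge\ \exp\big(c\,\theta^N-CN\tau^{-C}\big)-C.$$

*Here θ > 1 is absolute, and c, C depend only on d, ζ and $x_0$.*

*Proof.* First let d = 3 and ζ = 1. The assumptions follow from Lemma 2 and Proposition 2.

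Record the successive points $v_i$ at which H is evaluated. Since ∇f(x) = y, the drift step multiplies by 1−h, or by 1/(1+h) for the backward scheme. So these points satisfy (8), with $a_i<1$ once in every m steps and $b_i^2\ge\tau/2$ for i < N. Also $|y_k|\ge|v_{mk}|$.

For (a), the set $\{r(y)<R_t\}$ is bounded by Lemma 1(iii). Since H ⪰ I, each step leaves it with probability bounded below, so the chain leaves it almost surely. Applying Proposition 3(a) successively gives $r(v_i)\to\infty$ with probability at least $1-\sum_{t'\ge t}\varepsilon_{t'}$. Let t → ∞. Both r and ∇φ are bounded on bounded sets, so $|x_k|\to\infty$.

For (b), Proposition 3(b) and Lemma 2 give

$$\mathbb E|x_k|\ge c\,s_N^{1/10}\exp(-CN\tau^{-C})-C.$$

Take θ = λ^{10}, and use

$$\mathbb E|x_k|\le\mathrm{KL}(\rho_k\|\pi)+\log\mathbb E_\pi e^{|x|},\qquad \mathbb E|x_k|\le W_1(\rho_k,\pi)+\mathbb E_\pi|x|.$$

For smaller ζ, use ζ^{−2}φ. It still satisfies Proposition 2, and its dual iterates, multiplied by ζ², follow (8) with $b_i$ replaced by $\zeta b_i$. For d > 3, add standard Gaussian coordinates. LSI tensorizes, and the first three coordinates evolve as before. □

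*Remark.* By (b), the KL error tends to infinity in each of these regimes:

- h → 0 with k = ⌈T/h⌉ and T > 0 fixed;
- k → ∞ with polynomially decreasing stepsizes;
- m → ∞ with h and k fixed.

The last regime shows that refining the inner Euler solver does not recover the KL behavior of an exact diffusion step.

### 4.3 Alternative Setting: Lipschitz Coefficients and a Spectral Gap

The other way around Proposition 1 is to retain Assumption 3 and weaken LSI to a Poincaré inequality. One dimension then suffices, and the coefficients need not grow superlinearly.

**Theorem 2** (No Invariant Law). *There are smooth φ, f on ℝ satisfying Assumptions 1, 3, 5 and 6 and the Mirror Poincaré inequality $\operatorname{Var}_\pi g\le C\int\Gamma(g)\,d\pi$, for which both coefficients of (1) are globally Lipschitz in y. For every h > 0, EM has no invariant probability, and $\|\bar\rho_k-\pi\|_{\rm TV}\to1$ from every starting point.*

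Here rare steps land deep inside regions of small noise, which makes the mean return time infinite. The proof is in Appendix C.

### 4.4 Discretizations with Vanishing Bias

Call a scheme *asymptotically unbiased* if, for all small h and every starting point, the averages $\bar\rho_k$ are tight, and any choice of their limit points $\pi_h$ converges weakly to π as h → 0. The schemes in Theorems 1 and 2 fail even the tightness requirement.

**Proposition 4** (Vanishing Bias).

*(a) Under Assumptions 1, 2, 4 and 5, EM is asymptotically unbiased.*

*(b) Under Assumptions 1 and 5, with π ∝ e^{−φ}, the exact forward and backward schemes are asymptotically unbiased. So is EM with $z_k$ replaced by $z_k\mathbf 1\{|z_k|\le1/(12\zeta\sqrt h)\}$.*

The proof is in Appendix D. Part (b) applies to the target of Theorem 1. Truncating increments is a standard device [15], and here it acts as a trust region for the noise.

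## 5 Discussion

Self-concordance, strong convexity, Mirror LSI and Assumptions 6 and 7 do not give EM or the m-step schemes a vanishing bias. They do not even give a KL or Wasserstein bound that is uniform in the number of iterations. Some further control, such as Assumption 4 or a modification of the noise, is needed.

The failure is driven by rare events. EM and its truncated version agree for k steps except with probability at most $Cke^{-c/h}$. Our examples therefore leave room for total variation guarantees over polynomially many steps.

Two questions remain open here. Proposition 4(a) concerns weak convergence and does not settle the KL bias under Assumption 4. We also do not know whether Theorem 1 holds in dimension two.

## A Proof for Section 4.1: Mirror LSI

*Proof of Proposition 2.* Write Q = Γ(φ) and $d\omega=\sqrt{\det H}\,dx$. We first consider compactly supported Lipschitz test functions.

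**An inequality for ω.** Put q = 2 + 2/d. By (2) and the Euclidean Sobolev inequality on a ball, uniformly in x,

$$\Big(\int_{B_x}|u|^q\,d\omega\Big)^{2/q}\le C\int_{B_x}(\Gamma(u)+u^2)\,d\omega.$$

With $E=\int(\Gamma(u)+u^2)\,d\omega$, it follows that

$$\int_{B_x}|u|^q\,d\omega\le CE^{q/2-1}\int_{B_x}(\Gamma(u)+u^2)\,d\omega.$$

The set $\{x:x'\in B_x\}$ lies between the $H(x')$-balls of radii 1/5 and 1/3 about x′. Its ω-measure is thus between two positive constants. Integrating in x against ω gives $\int|u|^q\,d\omega\le CE^{q/2}$. If $\int u^2d\omega=1$, Jensen's inequality yields

$$\int u^2\log u^2\,d\omega\le\frac2{q-2}\log\int|u|^q\,d\omega\le CE.$$

**Changing the measure.** Write $d\pi=e^{-U}d\omega$, so that U = φ + ½ log det H + const. Then U ≤ C(1+Q) and Γ(U) ≤ 2Q + 2d². Substituting $u=ge^{-U/2}$ gives

$$\operatorname{Ent}_\pi(g^2)\le C\int\Gamma(g)\,d\pi+C\int(1+Q)g^2\,d\pi. \tag{9}$$

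**Removing Q.** For $V=H^{-1}\nabla\phi$, self-concordance gives

$$\nabla\!\cdot V=d-\operatorname{Tr}(H^{-1}\nabla^3\phi[V])\le d+2d\sqrt Q.$$

Integrating by parts,

$$\int Qg^2d\pi=\int\nabla\!\cdot(g^2V)\,d\pi\le\frac12\int Qg^2d\pi+4\int\Gamma(g)\,d\pi+(d+4d^2)\int g^2d\pi.$$

So (9) becomes $\operatorname{Ent}_\pi(g^2)\le C\int(\Gamma(g)+g^2)\,d\pi$. Since Γ(χ) ≤ |∇χ|², Euclidean cutoffs and truncation extend this to locally Lipschitz g.

Finally, Rothaus' lemma [2] states that

$$\operatorname{Ent}_\pi(g^2)\le\operatorname{Ent}_\pi\big((g-\mathbb E_\pi g)^2\big)+2\operatorname{Var}_\pi g.$$

Together with Brascamp–Lieb, it removes the term $\int g^2d\pi$. □

## B Proofs for Section 4.2: Escape in Three Dimensions

### B.1 Proof of Lemma 1

The upper bounds in (i) and (ii) come from the nth term defining $w_j$, using (3). For the lower bound in (i), terms of index at least n are at least $s_n$, and earlier terms are at least $r/A_{n-3}\ge s_n$. For (ii), terms of index at most n are at least $r/A_n$, and later terms are at least $s_{n+3}\ge r/A_n$.

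For $R_{10n-1}\le r\le R_{10n+29}$, part (i) gives $w_{j(n)}(r)\ge s_n\ge r^{0.57}$. For each coordinate these intervals cover all large r, so $w_i(r)\ge r^{0.57}$.

Next, $y-\hat y\in\partial(J^p)(\hat y)$. This vector is zero if r(y) = 0. Otherwise it equals $p\,r(y)^{0.1}$ times a convex combination of vectors $\pm A_ne_{j(n)}$, over the indices attaining J(ŷ). A large such index has $|\hat y_{j(n)}|>s_n$, and therefore

$$r(y)\ge A_{n-3}(s_n-s_{n-3})\ge R_{10n-1}/2.$$

As $A_n=R_{10n-1}^{A\lambda}$, we obtain $|y-\hat y|\le C(1+r(y))^{0.55}$. This proves (iii). Taking $r=R_{10n+10}$ in (i) and (iii) gives (5). □

### B.2 Proof of Lemma 2

**Regularity.** The function Ψ is even, convex and C¹, with Ψ(0) = 0 and $\Psi(y)\ge c|y|^p-C$. Its conjugate $\Psi^*=(J^p)^*+|x|^2/2$ is finite and 1-strongly convex. Put

$$U_y(x)=\Psi^*(x)-\langle x,y\rangle+\Psi(y).$$

This function has minimum zero at $x^\circ=\nabla\Psi(y)$. If X has density proportional to $e^{-U_y}$, then $\nabla\Phi(y)=\mathbb EX$ and $G(y)=\operatorname{Cov}X$. By Brascamp–Lieb, G ⪯ I.

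Every real log-concave variable T satisfies $|\mathbb E(T-\mathbb ET)^3|\le2(\operatorname{Var}T)^{3/2}$ [5]. Applied to the marginals of X, this shows that Φ is 1-self-concordant. Moreover,

$$\tfrac12\Psi-C\le\Phi\le\Psi+C. \tag{10}$$

The upper bound follows from $U_y(x)\ge|x-x^\circ|^2/2$. For the lower bound, restrict the numerator of (4) to points $(x^\circ+x')/2$ with |x′| ≤ 1 and ⟨x′,y⟩ ≥ 0, and use concavity of the exponent.

Thus Φ is analytic, even and superlinear, with positive definite Hessian and Φ(0) = 0. Its gradient is an analytic diffeomorphism of ℝ³, and φ, Φ ≥ 0. The inequality $|\nabla\Phi(y)|\ge\Phi(y)/|y|$ gives the asserted gradient growth.

**Covariance and widths.** Let $S=\{U_y\le1\}$, and let wid(v) be the length of the image of S under ⟨v,·⟩. We claim that

$$c\,\mathrm{wid}(v)^2\le v^\top G(y)v\le\mathbb E\langle v,X-x^\circ\rangle^2\le C\,\mathrm{wid}(v)^2. \tag{11}$$

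Convexity gives $\{U_y\le t\}\subset x^\circ+t(S-x^\circ)$ for t ≥ 1. Summing over shells yields $e^{-1}|S|\le\int e^{-U_y}\le C|S|$ and the last inequality in (11). The density of X is then at least c/|S| on S. Under the uniform law on S, the density of ⟨v,·⟩ is at most 3/wid(v), because S contains the two cones from any section to its extreme points in direction v. This gives the first inequality.

**Lower bound on the noise.** The point ŷ is the projection of y onto $\mathcal K_{r(y)}$, so $|\hat y_j|\le|y_j|$. Suppose $\ell=w_j(r(y))-|y_j|>0$. Then $\hat y\pm\ell e_j\in\mathcal K_{r(y)}$, and hence $\Psi(y\pm\ell e_j)\le\Psi(y)$.

Every x ∈ S satisfies $\Psi(y')\ge\Psi(y)+\langle x,y'-y\rangle-1$ for all y′. So $|x_j|\le1/\ell$ on S. Now (11) and $H_{jj}\ge1/G_{jj}$ give (6).

**Upper bound on the noise.** Let $\|\xi\|_{G(y)}\le1/2$. By evenness, convexity and (2),

$$\Phi(\xi)\le\tfrac12\Phi(y+\xi)+\tfrac12\Phi(y-\xi)\le\Phi(y)+\tfrac12. \tag{12}$$

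If $y\in\mathcal K_r$ with r large, (10) gives $r(\xi)^p\le\Psi(\xi)\le2r^p+C\le(3r)^p$. Lemma 1(iii) then gives $|\xi_j|\le2w_j(3r)\le6w_j(r)$. The largest possible $|\xi_j|$ is $\sqrt{H_{jj}(y)}/2$, which proves (7).

Since $|\xi|\le C(1+\Phi(\xi))$, inequality (12) also gives, for every y,

$$\|H(y)\|^{1/2}\le C(1+\Phi(y)). \tag{13}$$

**The growth condition.** The function $\Psi^{1/p}$ is convex, being the minimum over v of the jointly convex function

$$\big\|\big(J(v),\,2^{-1/p}|y-v|^{2/p}\big)\big\|_p.$$

Set g(t) = Ψ(ty), P = g′(1) and $Q=y^\top G(y)y=\Gamma(\phi)$. Suppose P > 0. Convexity of $g^{1/p}$ and g(0) = 0 imply $g'(t)\ge t^{p-1}P$ for t ≥ 1.

Choose t > 1 such that Δ = g′(t) − P satisfies (t−1)Δ = 1. Then

$$U_y(\nabla\Psi(ty))=(t-1)g'(t)-g(t)+g(1)\le1.$$

So wid(y) ≥ Δ, and (11) gives Δ² ≤ CQ. On the other hand,

$$\Delta\ge(t^{p-1}-1)P\ge c\min(1,1/\Delta)\,P.$$

Therefore P ≤ C(1+Q), which is also true when P = 0. Using (11) again, at x = ∇Φ(y),

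$$\phi(x)+\Phi(y)=\langle y,\mathbb EX\rangle\le P+C\sqrt Q\le C(1+Q).$$

With (13), this gives φ + log det H ≤ C(1+Q). □

### B.3 Proof of Proposition 3

Given $v_i=y$, the jth coordinate of the next point y′ is Gaussian with mean $a_iy_j$ and standard deviation $b_i\sqrt{H_{jj}(y)}$. For T ∼ N(μ,σ²) and a standard Gaussian z, we use

$$\mathbb P(|T|\ge u)\ge\mathbb P(z\ge u/\sigma),\qquad \mathbb P\big(|T|\le\epsilon\max(|\mu|,\sigma)\big)\le C\epsilon. \tag{14}$$

The second bound holds because the density is at most 1/σ everywhere, and at most C/|μ| on [−|μ|/2, |μ|/2].

**Part (a).** Constants may depend on the coefficients. Let m be their period, and let a < 1 be one of the $a_i$. Choose δ > 0 with a(1+δ) ≤ 1−2δ. Set n = ⌊t/10⌋ and j = j(n), and consider the window

$$\mathcal W=\{y:R_{t-1}\le r(y)<R_{t+1}\}.$$

On $\mathcal W$, Lemma 1 gives $w_j(r(y))\ge s_n$ and $|y_j|<(1+\delta)s_n$.

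*The chain leaves the window quickly.* At a step with factor a, the mean of $y'_j$ has modulus at most $(1-2\delta)s_n$. There are two cases.

- If its standard deviation is at least $\delta s_n$, then $|y'_j|\ge2s_n$ with probability bounded below, and the chain leaves $\mathcal W$.
- Otherwise $|y'_j|\le(1-\delta)s_n$ with probability at least 1/2. If such a y′ is still in $\mathcal W$, then (6) makes the next standard deviation at least $cs_n$. The next step therefore leaves $\mathcal W$ with probability bounded below.

So every block of m+1 steps started in $\mathcal W$ contains an exit with probability at least some q > 0, independent of t.

*Large downward moves are unlikely.* The index intervals in Lemma 1(ii) have length 18 and spacing 10. Hence some coordinate i satisfies (ii) throughout $[R_{t-2},R_{t+1}]$. Let $\ell=\lambda^{t/3}$, $y\in\mathcal W$ and r = r(y). For large t we have $e^{-\ell}r\ge R_{t-2}$, so

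$$r(y')\le e^{-\ell}r\ \Longrightarrow\ |y'_i|\le2w_i(e^{-\ell}r)\le4e^{-\ell}w_i(r).$$

If $|y_i|\ge w_i(r)/2$, the mean of $y'_i$ has modulus at least $w_i(r)/4$. Otherwise its standard deviation is at least $cw_i(r)$, by (6). In both cases (14) bounds the probability of such a move by $Ce^{-\ell}$.

Without such moves, log r decreases by at most $(m+1)\lceil\ell\rceil\ell$ during $(m+1)\lceil\ell\rceil$ steps. For large t this is less than $\lambda^t-\lambda^{t-1}$, so an exit during those steps must be upward. We may take

$$\varepsilon_t=(1-q)^{\lceil\ell\rceil}+C\ell e^{-\ell},$$

which is summable.

**Part (b).** Define

$$\mathcal V_n=\mathcal K_{R_{10n+2}},\qquad \Lambda_n=R_{10n+1}/R_{10n},\qquad E_n=\{y\in\Lambda_n\mathcal V_n:|y_{j(n)}|\ge2s_n\}.$$

Lemma 1(ii) applies to coordinate j(n) on $[R_{10n+11},R_{10n+12}]$, and to the other two on $[R_{10n+2},R_{10n+3}]$. For large n, each width grows by a factor of at least $4\Lambda_n$ on its interval. Together with Lemma 1(i), this gives

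$$\Lambda_n\mathcal V_n\subset\mathcal V_{n+1},\qquad |y_{j(n+1)}|\le s_{n+1}/2\quad\text{on }\Lambda_n\mathcal V_n. \tag{15}$$

Let $y\in E_n$. By (5), $r(y)>R_{10n+10}$, so $w_{j(n+1)}(r(y))\ge s_{n+1}$. From (6), (14) and (15),

$$\mathbb P\big(|y'_{j(n+1)}|\ge2s_{n+1}\big)\ge2e^{-C_1/b^2}.$$

Since $y\in\mathcal V_{n+1}$, (7) also gives

$$\mathbb P\big(y'\notin\Lambda_{n+1}\mathcal V_{n+1}\big)\le6\exp\big(-(\Lambda_{n+1}-1)^2/288\big).$$

Thus, for a suitable $C_2$, the chain moves from $E_n$ to $E_{n+1}$ with probability at least $e^{-C_1/b^2}$ whenever n is large and $\Lambda_n\ge C_2/b$.

Let $n_0\ge1$ be the first such index. Since $s_n$ is a fixed power of $\Lambda_{n-1}$, we have $s_{n_0}\le Cb^{-C}$. The set $E_{n_0}$ contains the unit ball about $3s_{n_0}e_{j(n_0)}$. The first step has bounded mean and covariance between b²I and CI, so it lands in this ball with probability at least $\exp(-Cb^{-C})$.

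Multiplying these probabilities gives $\mathbb P(v_N\in E_{n_0+N-1})\ge\exp(-CNb^{-C})$. On that event $|v_N|\ge s_N$. □

## C Proof for Section 4.3: Lipschitz Coefficients

*Proof of Theorem 2.*

**Construction.** Put $S_n=e^{n^2}$. Define an even, piecewise linear function as follows. It vanishes on [0,3]. Then, for n = 1, 2, …, it has a *tooth*, rising with slope 1 to height n² and falling with slope −1 to zero, followed by a zero *plateau* of length $S_n$.

Let η be its convolution with a smooth symmetric probability density supported in [−1,1]. Then η ≥ 0, |η′| ≤ 1 and η″ is bounded. The function is unchanged at distance at least 1 from the corners.

Take a smooth, even, convex V with V′ = 1/2 on [1,∞) and $\int e^{-V}=1$. Define

$$x(u)=\int_0^ue^{-\eta},\qquad y(u)=\int_0^ue^{\eta},\qquad \phi'(x(u))=y(u),\qquad f(x(u))=V(u)-\eta(u).$$

Both coordinate maps are onto ℝ. Writing $\sigma=\sqrt{\phi''}=e^\eta\ge1$, we have

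$$\frac{d\sigma}{dy}=\eta',\qquad f'(x)=\sigma(V'-\eta'),\qquad \frac{d\,f'(x)}{dy}=\eta'(V'-\eta')+V''-\eta''.$$

Since Φ″ = σ^{−2}, these identities give Assumptions 1, 3, 5 and 6, and Lipschitz coefficients. In the coordinate u, the target is $e^{-V}du$ and Γ(g) = (dg/du)². This measure is a bounded perturbation of a Laplace law, so it satisfies a Poincaré inequality.

**Climbing a tooth.** Fix h > 0; constants may now depend on h. On the rising side of tooth n, where $e\le\sigma\le S_n/e$, we have dσ/dy = 1 and f′ = −σ/2. A step that stays on this part multiplies σ by

$$\xi=1+h/2+\sqrt{2h}\,z.$$

Since $\mathbb E\xi_+>1$, there are Λ ≥ 2 and κ ∈ (0,1) with $\mathbb E[\xi^\kappa;\,\Lambda^{-1}\le\xi\le\Lambda]\ge1$.

For large n, let $I_n$ and $T_n$ be the parts of this rising side where σ belongs to $[S_{n-1},2S_{n-1}]$ and $[S_n/(e\Lambda),S_n/e]$, respectively. Start in $I_n$. Kill the chain if ξ leaves [1/Λ, Λ], and stop it on reaching $T_n$ or when $\sigma\le S_{n-1}/2$. One of these events occurs almost surely.

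The process $\sigma^\kappa$, set to zero on killing, is a bounded submartingale. Optional stopping gives

$$\mathbb P(\text{reach }T_n)\ge(1-2^{-\kappa})(S_{n-1}/S_n)^\kappa. \tag{16}$$

**Infinite mean return time.** In the y coordinate, tooth n, plateau n and $I_{n+1}$ all lie in $[0,CS_n]$. A step from $T_n$ has density at least $c/S_n$ on this interval. It therefore lands in $I_{n+1}$ with probability at least c, and in the middle third of plateau n with probability at least c.

On the plateau, the increments are independent N(−h/2, 2h) variables. By Markov's inequality applied to the sum of their absolute values, a chain started in the middle third stays on the plateau for $cS_n$ steps with probability at least 1/2.

Let T be the return time to [−1,1]. From any y in this interval, the first step reaches a fixed $I_{n_0}$ with positive probability. Multiplying the estimates above gives, for all large n,

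$$\mathbb E_yT\ge c^nS_n^{-\kappa}\cdot cS_n=c^{n+1}e^{(1-\kappa)n^2}.$$

Hence $\mathbb E_yT=\infty$. An invariant probability ν would charge [−1,1], since the transition densities are positive. This contradicts Kac's inequality $\int_{[-1,1]}\mathbb E_yT\,\nu(dy)\le1$.

Finally, the transition kernel P is Feller, so any vague limit ν of the averages satisfies νP ≤ ν. Both sides have the same finite mass, so ν is invariant and must be zero. The averages therefore give vanishing mass to every compact set. □

## D Proof for Section 4.4: Vanishing Bias

We work in the dual variable, which ranges over $\mathbb R^d$ by Assumption 5. Let $\mathcal L$ be the generator of (1).

**Lemma 3** (Stability and Consistency). *Feller kernels $P_h$ are asymptotically unbiased if the following hold.*

- *For small h, $P_hV\le V-hW+Ch$, where V, W ≥ 0 are continuous, W tends to infinity at infinity, and V, W, C do not depend on h.*
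- *For each $g\in C_c^\infty$, the functions $(P_hg-g)/h$ are uniformly bounded for small h, and converge locally uniformly to $\mathcal Lg$.*

*Proof.* Summing the first condition shows that the averages are tight. Their limit points $\nu_h$ are invariant and satisfy $\int W\,d\nu_h\le C$. So the $\nu_h$ are tight, and by the second condition each weak limit ν as h → 0 satisfies $\int\mathcal Lg\,d\nu=0$.

Echeverría's theorem [10, Theorem 4.9.17] says that such a probability is the marginal of a stationary solution of the martingale problem. The coefficients of (1) are locally Lipschitz and elliptic, so this solution is the diffusion (1), whose only invariant probability is $(\nabla\phi)_\#\pi$. □

*Proof of Proposition 4(a).* Put $D=\Gamma(f)^{1/2}=\|\nabla F\|_H$. By (2) and Assumption 4, $\sup_{B_x}D\le C(1+D(y))$. Proposition 1 therefore shows that D tends to infinity at infinity. Integrating Assumption 4 along a segment gives

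$$F(y')\le F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac\gamma2\|y'-y\|_{G(y)}^2. \tag{17}$$

We first show that F has a minimum. Integrate the dual target density $e^{-F}\det G$ over the half of $\{\|y'-y\|_{G(y)}<1/(4\zeta)\}$ on which the linear term of (17) is nonpositive. The integral is at most 1, so

$$F+\tfrac12\log\det H\ge-C. \tag{18}$$

Outside the compact set {D ≤ dζ+1}, steepest descent for F at unit speed in the Hessian metric decreases the left side of (18) at rate at least 1. By completeness, every such curve reaches this compact set. Hence F attains its minimum at some $y_*$.

For h ≤ 1/(2γ), inequality (17) gives

$$P_hF\le F-\tfrac h2D^2+\gamma dh.$$

This is the first condition of Lemma 3, with $V=F-F(y_*)$.

Local consistency follows from Taylor's formula. For uniform boundedness, Assumption 4 gives $D(y)\le\gamma\|y-y_*\|_{G(y)}$. The mean of the next iterate is thus at G(y)-distance at least D(y)/(2γ) from $y_*$. Since G ⪯ I/α, the support of g stays within bounded G(y)-distance of $y_*$. So, for y outside a fixed compact set, reaching this support requires $\sqrt{2h}\,|z|\ge1$, an event of probability at most 2hd. □

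*Proof of Proposition 4(b).* Translate and normalize φ so that Φ(0) = min Φ = 0. Then Φ tends to infinity at infinity, and Φ(ay) ≤ aΦ(y) for a ∈ [0,1].

The generator $\mathcal L_0$ of Z satisfies $\mathcal L_0\Phi=\operatorname{Tr}(HG)=d$, an identity also used in [1]. Thus Z does not explode, and $\mathbb E\Phi(Z_h)\le\Phi(Z_0)+dh$. Both exact schemes therefore satisfy

$$P_h\Phi\le(1-h/2)\Phi+dh\qquad(h\le1/2).$$

Their drift steps are dilations. Dynkin's formula for Z, applied to g for the forward scheme and to g(·/(1+h)) for the backward scheme, gives the second condition of Lemma 3.

For truncated EM with h ≤ 1/2, write y′ = (1−h)(y+ξ). Then

$$\mathbb E\xi=0,\qquad \|\xi\|_{G(y)}<1/(4\zeta),\qquad \mathbb E\|\xi\|_{G(y)}^2\le8dh.$$

By (2), $P_h\Phi\le(1-h)\Phi+16dh$. Also by (2), the support of g can be reached in one step only from a fixed compact set. Taylor's formula gives consistency on that set, because the truncation threshold tends to infinity as h → 0. Lemma 3 completes the proof. □
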